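# Exponentially accurate Gaussianization of heterogeneous symmetric noise, with application to sparse segment detection

Claude

*Autonomous unpublished manuscript*

**Summary.** Robust methods for long sequences often replace each bin of observations by its median and treat the result as Gaussian. We construct a randomized substitute for the median that is Gaussian up to an error exponentially small in the bin length. The noise need only be invariant under sign changes of individual coordinates. The errors may have no moments, may all have different unknown distributions, and may be dependent through their magnitudes. From each bin alone, the transformation returns a value and a standard error, or abstains. The error bound is in total variation when the signal is constant on the bin, and a coupling bound holds for every signal. For independent errors and constant signal, the variance can be brought arbitrarily close to the Fisher information bound for the average error law in the bin, uniformly over compact families of laws with finite and continuous information. For a sequence of length $n$, bins of length $m$ with $m/\log n\to\infty$ suffice for this, and they are necessary for Cauchy noise. Under regularity conditions, we deduce a sharp boundary for detecting and identifying sparse segments in heterogeneous noise. The constants are large, and the results are theoretical.

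*Keywords:* Estimating equation; Fisher information; Heterogeneous noise; Local median transformation; Segment identification; Total variation

## 1. Introduction

Read depth sequences in copy number analysis contain millions of measurements, with a few short segments on which the level is raised or lowered. The noise is far from Gaussian, and its distribution changes along the genome. Much of the theory for finding such segments is nevertheless Gaussian (Arias-Castro *et al.*, 2005; Jeng *et al.*, 2010). Cai *et al.* (2012) bridged this gap by scanning the medians of short bins. The aim of that approach, which goes back to Brown *et al.* (2008), is to transform the data once and then use any Gaussian method.

The median achieves this only in part. Its non-Gaussian remainder is polynomially small in the bin length, so with short bins each procedure needs its own analysis. It discards information, and Cai *et al.* (2012) proved optimality only among procedures that are based on the medians. Their theory also assumes independent and identically distributed (IID) errors. Their simulations show false selections under heterogeneous variances, and they left the effect of heterogeneity open.

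Several results address parts of this problem.

- Grama and Nussbaum (2002) proved asymptotic equivalence to Gaussian regression for a known error law and a smooth signal.
- For unknown symmetric IID errors, Cai and Zhou (2009) proved that the medians are asymptotically equivalent to Gaussian data. Their bins have length $n^{1/3}\log n$, and their variance is that of the median.
- Lou *et al.* (2024) converted one observation from a known Laplace, Erlang or uniform location model into a nearly Gaussian one. The variance grows as the error decreases.
- Adaptive estimators attain the Fisher information (Beran, 1974; Stone, 1975; Gupta *et al.*, 2023), but their guarantees are limit laws or tail bounds.
- Particular scans have been calibrated by permutations, ranks or signs (Arias-Castro *et al.*, 2018; Walther and Perry, 2022), or for Gaussian noise with changing variance (Pein *et al.*, 2017).

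We know of no earlier transformation with exponentially small error for unknown noise, even in the IID case.

We consider the model

$$Y_i=\alpha_i+\xi_i,\qquad 1\le i\le n, \tag{1}$$

where the signal $\alpha$ is arbitrary and the noise is *sign symmetric*:

$$(e_1\xi_1,\dots,e_n\xi_n)\overset{d}{=}(\xi_1,\dots,\xi_n)\quad\text{for all }e\in\{-1,1\}^n. \tag{2}$$

This covers independent errors with arbitrary symmetric laws. It also covers such errors multiplied by any independent volatility process. Divide the indices into $T=n/m$ consecutive bins of length $m$, and suppose that $m/\log n\to\infty$. We compute a pair $(X_k,\hat\sigma_k)$ from bin $k$ alone, where $\hat\sigma_k=\infty$ denotes abstention. Outside an event whose probability is smaller than every power of $1/n$,

$$X_k=\bar\alpha_k+\Delta_k+\hat\sigma_kZ_k\qquad\text{for all }k\text{ with }\hat\sigma_k<\infty .$$

Here $\bar\alpha_k$ is the mean signal in the bin, and the $Z_k$ are IID $N(0,1)$ and independent of the $\hat\sigma_k$. The term $\Delta_k$ is *zero* on every bin where the signal is constant. The probability bound is uniform over all noise satisfying (2). For independent errors whose bin averages lie in a regular compact family, no constant bin abstains and $\hat\sigma_k^2$ attains the information bound to first order.

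Since the errors have no common law, their distribution cannot be learned from other bins and then corrected for. We use instead a signed density that is linear in the contribution of each observation. A contour identity shows that its expectation is Gaussian up to an exponentially small term, whatever the individual laws are. A saddlepoint argument shows that it is almost a probability density.

Some ingredients have precedents. Truncating a signed kernel is the strategy of Lou *et al.* (2024). Products of linear factors are familiar unbiased estimators of exponentials (Beskos *et al.*, 2006). Our integral resembles the inversion formulae for estimating equations (Daniels, 1983), and the identity is an elementary instance of localization in the sense of Parisi and Sourlas (1979).

Section 2 constructs the transformation and establishes its limits. Section 3 treats segment detection and identification, and Section 4 concludes. The proofs are in Appendix A.

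## 2. Data transformation

### 2.1. A kernel for estimating equations

Fix $M>0$ and $x_0\in\mathbb R$, and put

$$r=M^{-5},\qquad \delta=M^{-8},\qquad \mathcal W=[x_0-2\delta,\,x_0+2\delta],\qquad \phi_N(w)=(N/2\pi)^{1/2}e^{-Nw^2/2}.$$

Let $f_1,\dots,f_N$ be holomorphic on $|z-x_0|<1/M$ and real on the real axis, with

$$|f_j^{(k)}(z)|\le M,\qquad k=0,1,2,3. \tag{3}$$

One should think of $\sum_j f_j(z)=0$ as an estimating equation, with $f_j$ depending on the $j$th observation. For $x\in\mathcal W$ define

$$K_f(x)=\frac1{2\pi}\iint_{u^2+t^2\le r^2}\phi_N(u+\mathrm it)\sum_{j=1}^N f_j'(x+u+\mathrm it)\prod_{l\ne j}\{1+\mathrm it f_l(x+u+\mathrm it)\}\,du\,dt. \tag{4}$$

This is real, because $t\mapsto-t$ conjugates the integrand. Let $\pi_f$ be the probability density on $\mathcal W$ that is proportional to $\max(K_f,0)$. If that function vanishes, let $\pi_f$ be uniform.

**Theorem 1.** There is an absolute constant $M_0$ for which the following holds. Let $M\ge M_0$ and $N\ge M^{20}$, and let $f_1,\dots,f_N$ be independent random functions as above. Suppose that a real $\theta$ with $|\theta-x_0|\le\delta$ satisfies

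$$\Big|\frac1N\sum_jEf_j'(\theta)-1\Big|\le M^{-2},\qquad \frac1N\sum_jEf_j(\theta)^2\le1-\frac2M,\qquad \omega_0:=\max_j|Ef_j(\theta)|\le\frac\delta4 .$$

Given the $f_j$, draw $X$ from $\pi_f$. Then $X$ can be coupled with $Z\sim N(0,1)$ so that

$$P\big(|X-\theta-Z/\sqrt N|>2\omega_0\big)\le\exp(-N/M^{19}).$$

In particular, if $Ef_j(\theta)=0$ for all $j$, then the law of $X$ is within $\exp(-N/M^{19})$ of $N(\theta,1/N)$ in total variation.

The first two conditions normalize the slope and require the sandwich variance to be slightly below the target variance. Symmetry plays no role here. For example, $f_j(z)=z-Y_j$ covers bounded independent variables with a common mean. In that case $\pi_f$ is roughly a normal density centred at the sample mean, and it supplies the missing variance. Its departure from normality cancels the Edgeworth terms of every order.

### 2.2. The local transformation

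Consider one bin $Y_1,\dots,Y_m$. For an integer tuning parameter $B$, let

$$\Psi_B=\Big\{\psi(y)=\sum_{l=1}^{B^2}c_l\sin(ly/B):\ \sum_l|c_l|\le B\Big\}.$$

*Step 1:* draw a uniformly random pilot set $\mathcal S$ of $\lceil m/B\rceil$ indices, and put $N=m-|\mathcal S|$. Let $\tilde\theta$ be the zero of $\chi(t)=|\mathcal S|^{-1}\sum_{j\in\mathcal S}\tanh(t-Y_j)$.

*Step 2:* maximize $|\mathcal S|^{-1}\sum_{j\in \mathcal S}\psi'(\tilde\theta-Y_j)$ over $\psi\in\Psi_B$, subject to $|\mathcal S|^{-1}\sum_{j\in \mathcal S}\psi^2(\tilde\theta-Y_j)\le1-1/B$. This is a convex programme. Let $\hat a$ be its value, and let $\hat\psi$ be the maximizer whose coefficients have least Euclidean norm.

*Step 3:* if $\chi'(\tilde\theta)<1/B$ or $\hat a<1/B$, abstain by returning $X=\tilde\theta$ and $\hat\sigma=\infty$.

*Step 4:* otherwise take $M=B^8$, $x_0=\hat a\tilde\theta$ and $f_j(z)=\hat\psi(z/\hat a-Y_j)$ for $j\notin\mathcal S$. Draw $X'$ from $\pi_f$, and return $X=X'/\hat a$ and $\hat\sigma=1/(\hat a\sqrt N)$.

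To describe the variance, recall that the Fisher information of a law $F$ is

$$\mathcal I(F)=\sup\Big\{\Big(\int\psi'\,dF\Big)^2:\ \psi\in C_c^1,\ \int\psi^2\,dF\le1\Big\}.$$

It equals $\int h'^2/h$ if $F$ has an absolutely continuous density $h$, and it is infinite otherwise (Huber, 1981, chapter 4). Let $\mathcal I_B(F)$ be the same supremum taken over $\Psi_B$. Reset it to $0$ if it is below $4/B^2$ or if $\int\operatorname{sech}^2dF<2/B$.

**Lemma 1.** If symmetric laws $F_B$ converge weakly to $F$ as $B\to\infty$ along some sequence, then $\liminf\mathcal I_B(F_B)\ge\mathcal I(F)$.

Hence $\liminf_B\inf_{\mathcal F}\mathcal I_B/\mathcal I\ge1$ for any weakly compact family $\mathcal F$ of symmetric laws on which $\mathcal I$ is finite and continuous.

Now apply steps 1–4 to every bin, with independent randomization. Let $\bar\alpha_k$ and $\omega_k$ be the mean and the range of the signal in bin $k$. Let $\bar F_k$ be the average of the $m$ error laws in that bin. Our main result is as follows.

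**Theorem 2.** There is an absolute constant $B_0$ for which the following holds. Let $B\ge B_0$ and $m\ge B^{200}$, and put $\epsilon_m=\exp(-m/B^{160})$. Assume (1) and (2).

(a) On an extension of the probability space there are IID $N(0,1)$ variables $Z_1,\dots,Z_T$, independent of $(\hat\sigma_1,\dots,\hat\sigma_T)$, such that, with probability at least $1-T\epsilon_m$,

$$X_k=\bar\alpha_k+\Delta_k+\hat\sigma_kZ_k,\qquad|\Delta_k|\le B^8\omega_k,\qquad\text{whenever }\hat\sigma_k<\infty. \tag{5}$$

(b) If the errors are independent, then, with probability at least $1-T\epsilon_m$,

$$\hat\sigma_k^{-2}\ge(1-6/B)\,m\,\mathcal I_B(\bar F_k)\qquad\text{whenever }\omega_k\le B^{-70}.$$

If $m\ge B^{200}\log n$, then $T\epsilon_m\le n^{1-B^{40}}$. When $m/\log n\to\infty$ we may therefore take $B=\lfloor(m/\log n)^{1/200}\rfloor$. This choice uses no knowledge of the noise and gives the statement in Section 1.

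Many Gaussian methods assume a common variance. This can be arranged by adding noise: put

$$\tilde X_k=X_k+(v/m-\hat\sigma_k^2)_+^{1/2}Z_k',$$

where the $Z_k'$ are new independent standard normal variables.

**Corollary 1.** Let the errors be independent and symmetric. Suppose that every $\bar F_k$ lies in a weakly compact family $\mathcal F$ of symmetric laws on which $\mathcal I>1/v$. There is $B_1=B_1(\mathcal F,v)$ such that, for $B\ge B_1$, $m\ge B^{200}$ and every signal that is constant on bins,

$$\Big\|\mathcal L(\tilde X_1,\dots,\tilde X_T)-\bigotimes_kN(\bar\alpha_k,v/m)\Big\|_{\rm TV}\le2T\epsilon_m .$$

If each individual error law has information at most $\mathcal I^*$, the bound holds for every signal after adding $\frac12\{\mathcal I^*\sum_k\sum_{i\in\text{bin }k}(\alpha_i-\bar\alpha_k)^2\}^{1/2}$.

Thus every test, confidence set or selection rule for the Gaussian sequence model can be run on $\tilde X$. Each of its error probabilities changes by at most this bound. For polylogarithmic $m$ and Hölder signals of exponent above $1/2$, the added term tends to zero. The median equivalence of Cai and Zhou (2009) requires exponent above $3/4$.

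### 2.3. Choice of $m$ and limits of the method

With short bins, the medians do not satisfy the conclusion of corollary 1 at any variance. For uniform noise and odd $m$, the median has a beta law with excess kurtosis $-6/(m+4)$ and bounded standardized moments. The sample kurtosis of $T$ medians has error $O_P(T^{-1/2})$. It therefore distinguishes them from IID Gaussian data whenever $m=o(n^{1/3})$.

The next theorem restricts all randomized transformations. In parts (a) and (b) the transformation may use the true noise law.

**Theorem 3.**

(a) *Variance.* Suppose that $m$ IID observations from $F(\cdot-\theta)$ can be transformed to within $o(1)$ of $N(\theta,v/m)$ in total variation, uniformly in $\theta$, as $m\to\infty$. Then $v\ge1/\mathcal I(F)$.

(b) *Bin length.* Let the errors be IID with the standard Cauchy law $F$, and let $T\to\infty$. Suppose that the whole sequence can be transformed to within $o(1)$ of $\bigotimes_kN(\bar\alpha_k,v_n/m)$, uniformly over signals that are constant on one bin and zero elsewhere. Then

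$$v_n\,\mathcal I(F)\ge\{1-o(1)\}\Big(1+\frac{\log T}{2m}\Big).$$

(c) *Accuracy.* Suppose that a transformation of one bin satisfies (5) with failure probability at most $\epsilon$, for all constant signals and all IID symmetric errors. Then $\epsilon\ge2^{-m}P_F(\hat\sigma<\infty)$ for every symmetric $F$, with the probability computed at signal zero.

(d) *Symmetry.* There is a family of uniformly Lipschitz densities, with median zero and with $h(0)$ bounded below, that has the following property. For no fixed $v$ can $m$ IID observations from $h(\cdot-\theta)$ be transformed to within $O(m^{-3})$ of $N(\theta,v/m)$, uniformly in $h$ and $\theta$.

For Cauchy noise, corollary 1 and part (b) settle the order of the bin length. A bounded loss of efficiency is attainable exactly when $m$ is at least of order $\log n$. A vanishing loss is attainable exactly when $m/\log n\to\infty$.

Part (c) shows that the error cannot decay faster than exponentially. Part (d) shows that exponential accuracy is unavailable under the median-zero Lipschitz condition discussed by Cai *et al.* (2012). Its proof uses polynomial approximation, as do the lower bounds for Bernoulli factories (Nacu and Peres, 2005).

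## 3. Robust segment detection and identification

Let $\alpha_i=\mu_j$ on disjoint segments $I_1,\dots,I_q$, and let $\alpha_i=0$ elsewhere. The segments need not be aligned with the bins. Put $w_k=\hat\sigma_k^{-2}$, and write $w(H)=\sum_{k\in H}w_k$. For each interval $H$ of at most $L$ bins, define

$$X(H)=\frac{\sum_{k\in H}w_kX_k}{\sqrt{w(H)}},\qquad\lambda_n=\{2\log(nL)\}^{1/2},$$

with $X(H)=0$ if $w(H)=0$.

We select intervals by the rule of Jeng *et al.* (2010). Among those with $|X(H)|>\lambda_n$, choose one with the largest $|X(H)|$, delete all that meet it, and repeat. The hypothesis of no signal is rejected if any interval is selected. Let $H_j$ be the set of bins contained in $I_j$.

**Theorem 4.** Fix $B\ge B_0$, and let $m\ge B^{200}\log n$ and $\log L=o(\log n)$.

(a) Under (2), the probability of selecting some interval that meets no segment is at most $1/m+T\epsilon_m$.

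(b) Let the errors also be independent, and fix $\varepsilon>0$. Suppose that some segment satisfies $|H_j|\le L$ and

$$(1-6/B)\,\mu_j^2\,m\sum_{k\in H_j}\mathcal I_B(\bar F_k)\ge2(1+\varepsilon)\log n. \tag{6}$$

Then the power tends to one.

(c) Suppose that every segment satisfies the conditions of (b). Assume also that $\log q=o(\log n)$, that $\min_j|H_j|\to\infty$, that the segments are more than $Lm$ positions apart, and that $\mathcal I_B(\bar F_k)>0$ for all $k$. Then, with probability tending to one, each $I_j$ is matched by a selected interval $\hat I_j$ with $|\hat I_j\,\triangle\,I_j|=o(|I_j|)$, uniformly in $j$.

Part (a) rules out the false selections that heterogeneity causes for the median scan. The next result is a lower bound for the *untransformed* data. We assume that the laws in a family $\mathcal F$ have positive densities $h$ and finite information. We also assume that, for each $\gamma\in(0,1)$,

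$$\log\int h(y-\mu)^{1+\gamma}h(y)^{-\gamma}\,dy\le\{1+o(1)\}\,\tfrac12\gamma(1+\gamma)\mu^2\mathcal I(F) \tag{7}$$

as $\mu\to0$, uniformly over $\mathcal F$.

**Theorem 5.** Let the errors be independent, with known law $\bar F_k\in\mathcal F$ throughout bin $k$, and assume (7). Let $H_1,\dots,H_R$ be disjoint intervals of bins, with $R=n^{1-o(1)}$. Suppose that $\max_j|\mu_j|\to0$ and, for a fixed $\varepsilon>0$,

$$\mu_j^2\,m\sum_{k\in H_j}\mathcal I(\bar F_k)\le2(1-\varepsilon)\log n,\qquad 1\le j\le R.$$

Consider testing no signal against the alternative that the signal is $\mu_j$ on one unknown $H_j$. For every test, the type I error plus the maximal type II error is at least $1-o(1)$.

Suppose that $\mathcal F$ is a weakly compact family of symmetric laws that satisfies (7), with $\mathcal I$ continuous on it. An example is the family of normal scale mixtures with scales in a fixed compact subset of $(0,\infty)$. There (7) follows from a Taylor expansion of $\log h$. By lemma 1, theorems 4 and 5 give the sharp boundary

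$$\mu_j^2\,m\sum_{k\in H_j}\mathcal I(\bar F_k)=2\log n$$

for weak signals on short segments that span many bins. It is the best boundary that can be stated in terms of the bin averages. An oracle who knew each individual error law could sometimes do better.

For IID errors the boundary becomes $\mu_j^2|I_j|\,\mathcal I(F)=2\log n$. The median boundary of Cai *et al.* (2012) has $4h^2(0)$ in place of $\mathcal I(F)$, and $2h(0)\le\int|h'|\le\mathcal I(F)^{1/2}$.

## 4. Conclusion and further discussion

Unknown symmetric noise can be exchanged for Gaussian noise one bin at a time, with exponentially small error and without a common error law. For independent errors in a regular family, the exchange costs no information to first order once $m/\log n\to\infty$.

There are three limitations. First, the powers of $M$ and $B$ were chosen to make the estimates easy to check. They give no numerical guarantee at the bin sizes used in practice, and we report no simulations. Second, we reduce the original model to a Gaussian one but do not construct a reduction in the other direction. Third, condition (2) excludes serial correlation of the signs. If the noise has a known finite range of dependence and is symmetric as a whole, our results apply to the means of blocks separated by that range, but efficiency for the original data is then not guaranteed.

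The best error exponent at a given variance remains open.

## Appendix A: Proofs

Constants implied by $O(\cdot)$ are absolute in Sections A.1–A.4, and $M_0$ and $B_0$ are taken sufficiently large.

### A.1. Three deterministic lemmas

Translate so that $\theta=0$. Then $[-\delta,\delta]\subset\mathcal W\subset[-3\delta,3\delta]$. Put $\eta=\exp(-N/M^{18})$. Since $N/M^{19}\ge N^{1/20}$, any fixed power of $N$ is negligible compared with $\exp(N/M^{19})$.

In this section the $f_j$ are not random, and a bar denotes an average over $j$. In lemmas 2 and 3 we allow the bound $2M$ in (3). We use the conditions

$$|\overline{f'}(0)-1|\le2M^{-2},\qquad \beta:=1-\overline{f^2}(0)\ge1/M, \tag{8}$$

$$|\bar f(0)|\le\delta/2. \tag{9}$$

Together they give $|\bar f|\le4\delta$ on $\mathcal W$, and $|\bar f|\ge\delta/3$ at the end points of $\mathcal W$.

Let $K_f[b]$ denote the integral (4) with each $f_j'$ replaced by $b_j$. Fix $x\in\mathcal W$. On the polydisc $\mathcal P=\{|y|\le3r,\ |\lambda|\le3r\}$, write $z=x+y+\lambda$ and define the holomorphic functions

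$$\Phi(y,\lambda)=-\frac{(y+\lambda)^2}2+\frac1N\sum_j\log\{1+\lambda f_j(z)\},\qquad A_b(y,\lambda)=\frac1N\sum_j\frac{b_j(z)}{1+\lambda f_j(z)} .$$

With $\mathbb D=\{u^2+t^2\le r^2\}$, we have

$$K_f[b](x)=\Big(\frac N{2\pi}\Big)^{3/2}\iint_{\mathbb D}(A_be^{N\Phi})(u,\mathrm it)\,du\,dt. \tag{10}$$

At the origin, $\Phi=0$ and $\nabla\Phi=(0,\bar f(x))$. The second derivatives there are

$$\Phi_{yy}=-1,\qquad \Phi_{y\lambda}=\overline{f'}(x)-1,\qquad \Phi_{\lambda\lambda}=2\overline{f'}(x)-1-\overline{f^2}(x).$$

All third derivatives are $O(M^3)$ on $\mathcal P$. Under (8) we therefore have, throughout $\mathcal P$,

$$\nabla^2\Phi=D_0+O(M^{-2}),\qquad D_0=\operatorname{diag}(-1,\beta),\qquad A_{f'}=1+O(M^{-2}). \tag{11}$$

Let $p$ be real with $\|p\|_\infty\le r$, and let $\zeta=(u,\mathrm it)$ with $(u,t)\in\mathbb D$. Since $\Phi_\lambda(p)$ is real, Taylor's theorem gives

$$\operatorname{Re}\Phi(p+\zeta)\le\Phi(p)+u\,\Phi_y(p)-|\zeta|^2/(3M). \tag{12}$$

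The form $A_be^{N\Phi}\,dy\wedge d\lambda$ is holomorphic of top degree, and so it is closed. By Stokes's theorem, deforming the surface of integration in (10) changes the integral by the integral over the surface swept out by its boundary. In both deformations below, that surface has area $O(r^2)$.

**Lemma 2.** Under (8), $|K_f|\le N^{3/2}$ on $\mathcal W$. Under (8) and (9), there is a positive function $\kappa$ on $\mathcal W$, at most $\eta$ at both end points, such that

$$|K_f-\kappa|\le\kappa/4+\eta,\qquad |K_f[c]|\le\|c\|_\infty(3\kappa/2+\eta)$$

for every vector $c$ of constants.

*Proof.* The first claim follows from (10), (11) and (12) with $p=0$.

*The saddle point.* By (11), the map $p\mapsto p-D_0^{-1}\nabla\Phi(p)$ has Lipschitz constant $O(1/M)\le1/2$ on the real square $\|p\|_\infty\le r$. It moves the origin by at most $4M\delta$. Hence $\Phi$ has a real critical point $p_*=(y_*,\lambda_*)$ with $\|p_*\|_\infty\le8M\delta$.

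The equation $\nabla\Phi(p_*)=0$ reads $(0,\bar f(x))+\{D_0+O(M^{-2})\}p_*=0$. It gives $y_*=O(M^{-2}|\lambda_*|)$ and $|\bar f(x)|\le2|\lambda_*|$. Expanding $\Phi(0)=0$ about $p_*$, we obtain

$$\Phi(p_*)=-\tfrac12\{\beta+O(M^{-2})\}\lambda_*^2\le-\bar f(x)^2/(12M). \tag{13}$$

*Moving the surface.* Translate the surface in (10) by $\tau p_*$, for $0\le\tau\le1$. We have $\Phi(\tau p_*)=O(M^2\delta^2)$ and $\Phi_y(\tau p_*)=O(M\delta)$. By (12), on the swept boundary

$$\operatorname{Re}\Phi\le O(M^{-12})-M^{-11}/3\le-M^{-11}/4 .$$

The translation therefore changes (10) by at most $\|A_b\|\eta/2$, where $\|A_b\|$ is the supremum of $|A_b|$ over $\mathcal P$.

*Laplace's method.* Let $D_*=\nabla^2\Phi(p_*)$ and $d=-\det D_*$, so that $1/(2M)\le d\le2$. Both $\Phi(p_*+\zeta)-\Phi(p_*)$ and $\zeta^{\mathsf T}D_*\zeta/2$ have real part at most $-|\zeta|^2/(3M)$. They differ by $O(M^3|\zeta|^3)$. Cauchy's estimate gives $A_b(p_*+\zeta)-A_b(p_*)=O(\|A_b\||\zeta|/r)$. Integrating first in $u$ and then in $t$,

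$$\iint_{\mathbb R^2}\exp(N\zeta^{\mathsf T}D_*\zeta/2)\,du\,dt=\frac{2\pi}{N\sqrt d}.$$

Consequently $\iint_{\mathbb D}A_b(p_*+\zeta)e^{N\{\Phi(p_*+\zeta)-\Phi(p_*)\}}\,du\,dt$ differs from $2\pi A_b(p_*)/(N\sqrt d)$ by at most

$$O(\|A_b\|)\iint_{\mathbb R^2}\Big(\frac{|\zeta|}r+NM^3|\zeta|^3\Big)e^{-N|\zeta|^2/(3M)}\,du\,dt=O(\|A_b\|M^{13/2}N^{-3/2}).$$

The term $|\zeta|/r$ also covers the region outside $\mathbb D$.

Put $\kappa(x)=\{N/(2\pi d)\}^{1/2}e^{N\Phi(p_*)}$. Since $N\ge M^{20}$, we have shown that

$$|K_f[b](x)-\kappa(x)A_b(p_*)|\le\|A_b\|\{O(M^{-3})\kappa(x)+\eta/2\}.$$

The two inequalities follow from (11) and from $\|A_c\|\le\{1+O(M^{-4})\}\|c\|_\infty$. At the end points, (13) gives $\kappa\le(NM)^{1/2}\exp\{-N/(108M^{17})\}\le\eta$. ∎

The next lemma is the identity on which the method rests.

**Lemma 3.** If (8) holds and $f_j(0)=0$ for all $j$, then $|K_f-\phi_N|\le\eta$ on $\mathcal W$.

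*Proof.* Here $\beta=1$. Deform the surface through

$$(y,\lambda)=\big((1+\tau)u-\tau x,\ -\tau u+\mathrm it\big),\qquad0\le\tau\le1 .$$

This stays in $\mathcal P$. By (11), on the swept boundary

$$\operatorname{Re}\Phi=-\tfrac12(1+\tau)^2u^2+\tfrac12(\tau^2u^2-t^2)+O(\delta r+M^{-2}r^2)\le-r^2/3 .$$

So the integral changes by at most $\eta/2$.

Also $dy\wedge d\lambda=\mathrm i(1+\tau)\,du\wedge dt$. Write $w=u+\mathrm it$. At $\tau=1$ we have $z=w$ and $\lambda=-\bar w$, where $\bar w$ is the complex conjugate. The integral becomes

$$\frac1\pi\iint_{\mathbb D}\phi_N(w-x)\sum_jf_j'(w)\prod_{l\ne j}\Big\{1-|w|^2\,\frac{f_l(w)}w\Big\}\,du\,dt .$$

Each $f_l(w)/w$ is holomorphic, and its value at zero is $a_l=f_l'(0)$. On the circle $|w|^2=s$ the integrand therefore agrees with a holomorphic function of $w$. By the mean value property, the integral equals

$$\phi_N(x)\int_0^{r^2}\sum_ja_j\prod_{l\ne j}(1-sa_l)\,ds=\phi_N(x)\Big\{1-\prod_l(1-r^2a_l)\Big\}.$$

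The last product lies in $(0,e^{-Nr^2/2}]$, which proves the lemma. ∎

**Lemma 4.** Assume (3), (8) and (9). Then $\|\pi_f-K_f1_{\mathcal W}\|_1=O(M\eta)$. Moreover, $X\sim\pi_f$ can be coupled with $Z\sim N(0,1)$ so that

$$P\big\{|X-Z/\sqrt N|>2\max_j|f_j(0)|\big\}=O(M\eta).$$

*Proof.* Put $c_j=f_j(0)$ and $f_j^s=f_j-(1-s)c_j$, for $0\le s\le1$. Each $f^s$ satisfies (8) and (9), and satisfies (3) with bound $2M$.

Let $\Pi=\prod_j\{1+\lambda f_j^s(z)\}$. The sums in $K_{f^s}$ and $K_{f^s}[c]$ are $\lambda^{-1}\partial_z\Pi$ and $\lambda^{-1}\partial_s\Pi$ respectively. Hence

$$\partial_sK_{f^s}=\partial_xK_{f^s}[c].$$

Write $\mathcal W=[x_-,x_+]$, and define $p_s=K_{f^s}+3\eta$ and $G_s(x)=\int_{x_-}^xp_s$. Let $\kappa_s$ be the function of lemma 2 for $f^s$. Then $p_s\ge3\kappa_s/4+2\eta>0$, and

$$|\partial_sG_s(x)|=\big|K_{f^s}[c](x)-K_{f^s}[c](x_-)\big|\le\|c\|_\infty\{3\kappa_s(x)/2+7\eta/2\}\le2\|c\|_\infty\,p_s(x). \tag{14}$$

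At $x=x_+$ the middle bound is at most $5M\eta$. By lemma 3 and the Gaussian tail bound, $\|p_01_{\mathcal W}-\phi_N\|_1=O(\eta)$. Thus $G_s(x_+)=1+O(M\eta)$ for all $s$. Together with $K_f\ge-\eta$, this proves the first claim.

Let $U$ be uniform on $(0,1)$. On the event $U<\min_sG_s(x_+)$, which has probability $1-O(M\eta)$, define $Q_s=G_s^{-1}(U)$. The implicit function theorem and (14) give $|\partial_sQ_s|\le2\|c\|_\infty$. Hence $|Q_1-Q_0|\le2\|c\|_\infty$.

The laws of $Q_0$ and $Q_1$ on this event are within $O(M\eta)$ of $\phi_N$ and $\pi_f$ respectively. Maximal couplings complete the proof. ∎

### A.2. Proof of theorem 1

Let $g_j=Ef_j$. These functions satisfy (3), (8) and (9), where the second part of (8) follows from Jensen's inequality. Each term of (4) contains each index exactly once. Independence therefore gives

$$EK_f=K_g .$$

Let $E_1$ and $E_2$ be the events that the random $f$ satisfies (8) and (9) respectively. By Hoeffding's (1963) inequality,

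$$P(E_1^c)\le3e^{-N/(2M^6)},\qquad P(E_2^c)\le2e^{-N/(32M^{18})}.$$

We also need a bound that holds on $E_1^c$. Since $|\operatorname{Im}f_j(x+u+\mathrm it)|\le M|t|$, we have $|1+\mathrm itf_j|^2\le1+(2M+M^2)r^2$ in (4). Together with $|\phi_N(u+\mathrm it)|\le N^{1/2}e^{Nr^2/2}$, this gives $|K_f|\le N^{3/2}e^{N/M^8}$ always.

Apply lemma 4 on $E_1\cap E_2$, the first claim of lemma 2 on $E_1\setminus E_2$, and the last bound on $E_1^c$. We obtain

$$E\|\pi_f-K_f1_{\mathcal W}\|_1=O\big(M\eta+N^{3/2}e^{-N/(32M^{18})}+N^{3/2}e^{N/M^8-N/(2M^6)}\big).$$

The density of $X$ is $E\pi_f$, so it is within this distance of $K_g1_{\mathcal W}$. Lemma 4, applied to $g$, now gives the required coupling. The sum of the errors is at most $\exp(-N/M^{19})$. ∎

### A.3. Proof of lemma 1

Take $\psi\in C_c^1$ with $\int\psi^2dF<1$. Replacing $\psi$ by its odd part preserves $\int\psi'dF$ and does not increase $\int\psi^2dF$. After mollifying, we may assume that $\psi$ is odd and smooth.

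For large $B$, extend $\psi$ from $[-\pi B,\pi B]$ periodically. Integration by parts bounds its sine coefficients by $|c_l|\le C_\psi B^{-1}(1+l/B)^{-3}$. The truncation $\psi_B$ at $l=B^2$ therefore belongs to $\Psi_B$ for large $B$. It is within $C_\psi'/B$ of the periodic extension in the $C^1$ norm.

By tightness, $\int\psi_B'dF_B\to\int\psi'dF$ and $\int\psi_B^2dF_B\to\int\psi^2dF$. Finally $\mathcal I(F)>0$ and $\int\operatorname{sech}^2dF>0$, so the reset to zero eventually does not occur. ∎

### A.4. Proofs of theorem 2 and corollary 1

Put $\rho=B^{-70}$, and recall that $M=B^8$ and $\delta=B^{-64}$. For $\psi\in\Psi_B$, both $\psi'$ and $\psi^2$ are combinations of $\cos(ly/B)$, $0\le l\le2B^2$, with absolute coefficient sum at most $B^2$. Both have Lipschitz constant at most $2B^3$.

*Part (a).* Condition on all the magnitudes $|\xi_i|$. By (2) the signs are then independent and uniform, so the bins are independent. It suffices to treat one bin, with signal mean $\bar\alpha$ and range $\omega$.

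Let $\mathcal G$ be the event on which both of the following hold:

- the pilot average of $\tanh\xi_j$ is less than $\rho/(2B)$ in absolute value;
- for every $l\le2B^2$, the pilot and bin averages of $\cos(l\xi_j/B)$ differ by at most $\rho$.

By Hoeffding's inequalities for independent variables and for sampling without replacement,

$$P(\mathcal G^c)\le(4B^2+2)\exp\{-m/(8B^{143})\}.$$

Condition further on $\mathcal S$ and on the pilot signs. This determines $\mathcal G$, $\tilde\theta$, $\hat\psi$, $\hat a$ and $\hat\sigma$, and leaves the other signs independent. If $\mathcal G$ fails or the bin abstains, let $Z$ be an independent standard normal variable.

Otherwise $1/B\le\hat a\le B^2$. Since $\chi'(\tilde\theta)\ge1/B$ and $|\chi''|\le1$,

$$\chi(\tilde\theta+\rho)\ge\rho/(2B)>\chi(\min_j\alpha_j).$$

Hence $\tilde\theta>\min_j\alpha_j-\rho$. In the same way $\tilde\theta<\max_j\alpha_j+\rho$.

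*Case 1: $\omega\le\rho$.* We verify the conditions of theorem 1 with $\theta=\hat a\bar\alpha$.

- We have $N\ge m/2\ge M^{20}$.
- For $|\operatorname{Im}z|\le1/M$ and $k\le3$, we have $|f_j^{(k)}(z)|\le2B\cdot B^{2k}\le M$.
- We have $|x_0-\theta|\le2B^2\rho\le\delta$.
- Since $\hat\psi$ is odd, $|Ef_j(\theta)|\le B^2\omega\le\delta/4$.

For the slope and variance conditions, note that $\hat\psi'$ and $\hat\psi^2$ are even. On $\mathcal G$, their averages at the points $\xi_j$ over $\mathcal S$ and over its complement differ by $O(B^2\rho)$. Replacing $-\xi_j$ by $\tilde\theta-Y_j$ or by $\bar\alpha-Y_j$ changes each value by $O(B^3\rho)$. Step 2 therefore gives

$$\frac1N\sum_jEf_j'(\theta)=1+O(B^4\rho),\qquad\frac1N\sum_jEf_j(\theta)^2\le1-\frac1B+O(B^3\rho).$$

These imply the remaining conditions. Theorem 1, after division by $\hat a$, gives $|X-\bar\alpha-\hat\sigma Z|\le2B^3\omega$, except with probability $\exp(-N/B^{152})$.

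*Case 2: $\omega>\rho$.* Take $Z$ independent of the data. We have $|X-\tilde\theta|\le2B\delta$ and $|\tilde\theta-\bar\alpha|\le2\omega$. Also $|\hat\sigma Z|\le B\delta$, except with probability $2e^{-N\delta^2/2}$. Since $B\delta=B^7\rho$, we obtain $|X-\bar\alpha-\hat\sigma Z|\le B^8\omega$.

In all cases the failure probabilities sum to at most $\epsilon_m$, and $Z$ is standard normal given the conditioning variables. Construct these couplings independently across bins, given the magnitudes. The $Z_k$ are then IID and independent of all the $\hat\sigma_k$. A union bound proves (a).

*Part (b).* Consider a bin with $\omega\le\rho$ and $\mathcal I_B(\bar F)>0$. Apply Hoeffding's inequalities first to the bin and then to the pilot set. With probability at least $1-\epsilon_m$, the event $\mathcal G$ holds, and the pilot averages of $\operatorname{sech}^2\xi_j$ and of all the cosines are within $2\rho$ of their integrals under $\bar F$.

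On this event, $\chi'\ge2/B-4\rho\ge1/B$ on $[\min_j\alpha_j-\rho,\ \max_j\alpha_j+\rho]$. The bound on the average of $\tanh\xi_j$ then shows that $\chi$ changes sign on this interval. So $\tilde\theta$ lies in it, and $\chi'(\tilde\theta)\ge1/B$.

Let $\psi$ attain $\mathcal I_B(\bar F)$, with $\int\psi'd\bar F>0$. The function $(1-1/B)\psi$ is feasible in step 2, because $(1-1/B)^2\{1+O(B^3\rho)\}\le1-1/B$. Hence

$$\hat a\ge(1-1/B)\,\mathcal I_B(\bar F)^{1/2}-O(B^3\rho)\ge(1-2/B)\,\mathcal I_B(\bar F)^{1/2}\ge1/B .$$

The bin does not abstain, and $\hat\sigma^{-2}=N\hat a^2\ge(1-2/B)^3m\,\mathcal I_B(\bar F)$. A union bound proves (b). ∎

*Corollary 1.* By lemma 1 and compactness, $(1-6/B)\mathcal I_B\ge1/v$ on $\mathcal F$ for all large $B$. The first claim then follows from parts (a) and (b).

For the second claim, the Cauchy–Schwarz inequality applied to $(\sqrt h)'$ gives

$$1-\int\{h(y)h(y-t)\}^{1/2}\,dy\le t^2\mathcal I(F)/8. \tag{15}$$

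Hellinger affinities multiply, and total variation is at most $\{2(1-\text{affinity})\}^{1/2}$. So replacing the signal by its bin means changes the law of the data by at most the stated term. ∎

### A.5. Proof of theorem 3

(a) Compare $\theta=0$ with $\theta=m^{-1/2}$. The two Gaussian targets have Hellinger affinity $e^{-1/(8v)}$. By (15), the two data laws have affinity at least $e^{-\mathcal I(F)/8}-o(1)$. Randomization cannot decrease affinity, and affinity is uniformly continuous in total variation. Hence $1/v\le\mathcal I(F)$.

(b) Fix $\gamma>0$, and put $\ell=m^{-1}\log T$ and $\mu^2=2(1+\gamma)v_n\ell$. Place the signal $\mu$ on a uniformly chosen bin. In the Gaussian model, the largest coordinate identifies that bin with probability tending to one. So the bin can also be identified from the data.

The Kullback–Leibler divergence between standard Cauchy laws at distance $\mu$ is $\log(1+\mu^2/4)$ (Chyzak and Nielsen, 2019). Fano's inequality therefore gives $\log(1+\mu^2/4)\ge\{1-o(1)\}\ell$. Since $\mathcal I(F)=1/2$,

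$$(1+\gamma)\,v_n\mathcal I(F)\,\ell=\mu^2/4\ge\{1-o(1)\}\,\ell\,(1+\ell/2).$$

Let $\gamma\downarrow0$.

(c) The law $F_t=\frac12F+\frac12F(\cdot-2t)$ is symmetric about $t$, and $F_t^{\otimes m}\ge2^{-m}F^{\otimes m}$. Let $E=\{\hat\sigma\le s,\ |X|\le s\}$. For $t>s$,

$$2^{-m}P_F(E)\le P_{F_t}(E)\le\epsilon+P\{|Z|\ge(t-s)/s\}.$$

Let $t\to\infty$ and then $s\to\infty$.

(d) Let $h_0(y)=e^{-|y|}/2$. Choose an odd Lipschitz function $g$, supported on $1\le|y|\le2$, with $\int_1^2g=1$. For $|p|\le p_0$, with $p_0$ small, $h_p=h_0+pg$ is a density. Its median is

$$\theta(p)=-\operatorname{sgn}(p)\log(1-2|p|)=2p+2p|p|+O(|p|^3),$$

which is not twice differentiable at zero. Take the family $h_p\{\cdot+\theta(p)\}$.

Suppose that a transformation has error $O(m^{-3})$. Clip its output to $[-1,1]$. Under $h_p^{\otimes m}$, the expectation of the clipped output is a polynomial in $p$ of degree at most $m$. It equals $\theta(p)+O(m^{-3})$ uniformly in $p$.

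By Bernstein's inverse theorem, a function that polynomials of degree $m$ approximate uniformly at rate $O(m^{-3})$ is twice continuously differentiable in the interior of the interval (DeVore and Lorentz, 1993, chapter 7). This is a contradiction. ∎

### A.6. Proof of theorem 4

Put $Z(H)=\sum_{k\in H}w_k^{1/2}Z_k/\sqrt{w(H)}$. Given the weights, this is standard normal whenever $w(H)>0$.

(a) On the event (5), $X(H)=Z(H)$ for every $H$ that meets no segment. There are at most $TL$ such intervals, and $P(|Z|>\lambda_n)\le1/(nL)$. A union bound gives the claim.

(b) Put $a_j=|\mu_j|\sqrt{w(H_j)}$. By theorem 2 and (6), with probability tending to one,

$$|X(H_j)|\ge a_j-|Z(H_j)|,\qquad a_j\ge\{2(1+\varepsilon)\log n\}^{1/2}.$$

Since $\lambda_n\sim(2\log n)^{1/2}$, the interval $H_j$ passes the threshold with probability tending to one.

(c) Work on the events of theorem 2. All weights are at most $mB^4$. The weights of bins with constant signal are at least $m/(2B^2)$.

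At most $2qL^2$ candidate intervals meet some $H_j$. Over these intervals, $\max|Z(H)|=o_P(\sqrt{\log n})$.

A candidate $H$ that meets $H_j$ meets no other segment, so it contains at most two bins with non-constant signal. By (5), each of them contributes at most $(1+B^8)|\mu_j|w_k^{1/2}$ to $|X(H)-Z(H)|$. This is $o(a_j)$, because $B$ is fixed and $|H_j|\to\infty$. Uniformly in $j$ and $H$, therefore,

$$|X(H)|=a_j\Big[\frac{w(H\cap H_j)}{\{w(H)\,w(H_j)\}^{1/2}}+o_P(1)\Big].$$

In particular every $H_j$ passes the threshold, so some selected interval meets it. Let $H$ be the first such interval. When $H$ was selected, $H_j$ was still available. Hence $|X(H)|\ge|X(H_j)|$, and the displayed ratio is $1-o_P(1)$.

It follows that $w(H\triangle H_j)=o_P\{w(H_j)\}$. The bounds on the weights give $|H\triangle H_j|=o_P(|H_j|)$. Finally, $I_j$ differs from the union of the bins in $H_j$ by fewer than $2m$ positions. ∎

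### A.7. Proof of theorem 5

Let $\Lambda_j$ be the likelihood ratio of the $j$th alternative. Under the null hypothesis these ratios are independent and have mean one. By (7),

$$E_0\Lambda_j^{1+\gamma}\le n^{\gamma(1+\gamma)(1-\varepsilon)+o(1)}.$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum_j V_j|^p\le2\sum_jE|V_j|^p$ for independent centred $V_j$ and $1\le p\le2$. It gives

$$E_0\Big|\frac1R\sum_j\Lambda_j-1\Big|^{1+\gamma}\le4R^{-\gamma}\,n^{\gamma(1+\gamma)(1-\varepsilon)+o(1)}.$$

This tends to zero if $\gamma$ is so small that $(1+\gamma)(1-\varepsilon)<1$. The uniform mixture of the alternatives is therefore within $o(1)$ of the null law in total variation. ∎
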